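\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\Md}{M_{\mathrm{dec}}}

\title[Almost disjunct matrices and limited independence]{Almost Disjunct Matrices under Limited Independence: The Role of the Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
An almost disjunct matrix with $O(t\log N)$ rows identifies a uniformly random set of $t$ defectives among $N$ items. We ask for which $t$ and $N$ this remains possible if the defective set is only $k$-wise uniform, and how many tests are needed otherwise. Fix $k\ge2$ and an error probability $\epsilon\le 1/10$, and let $N\ge t^2$. Up to factors polylogarithmic in $t$, we show that $t\log N$ tests suffice if and only if $t\le(\log N)^{\lfloor k/2\rfloor+1}$. For even $k$ and for $k=3$ the optimal number of tests is, up to such factors,
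\[
t\log N+\min\big\{t^{1+1/(\lfloor k/2\rfloor+1)},\ t^{k/(k-1)}(\log N)^{(k-2)/(k-1)}\big\}.
\]
For odd $k\ge5$ we prove the same when $\log N\le t^{(k-4)/(k^2-4)}$ or $\log N\ge t^{2/(k+1)}$; a gap remains in between. For $k=2$ the answer is $\Theta(t^{3/2}+t\log N)$, with no logarithmic loss. The constructions are explicit, and the lower bounds hold for every matrix and every decoder.
\end{abstract}
\maketitle

\section{Introduction}
A non-adaptive group testing scheme is a binary $M\times N$ matrix. Its rows are tests, its columns are items, and one observes the Boolean OR of the $t$ defective columns. To identify every defective set one needs $\Omega(\min\{N,t^2\log N/\log t\})$ tests \cite{DR}, and an explicit scheme with $O(t^2\log N)$ tests is known \cite{PR}.

Mazumdar \cite{M1} studied \emph{almost disjunct} matrices, which may fail on a small fraction of the defective sets. He showed that the minimum and average distances of the columns can certify this property, and obtained explicit schemes with about $t^{3/2}$ tests, ignoring logarithms. The bound was improved in \cite{M2}. Inan, Kairouz, Wootters and \"Ozg\"ur \cite{IKWO} then proved that the Kautz--Singleton matrix \cite{KS} reaches the optimal order $t\log N$ when $t=\Omega(\log^2N)$, and Tran and Scarlett \cite{TS} improved the constant.

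The hypothesis that \cite{M1} places on the matrix involves only pairs of columns. The hypothesis on the defective set is far stronger: it is uniform among all $t$-sets. We weaken the second hypothesis in the spirit of the first, and assume only that any $k$ items behave as they would under the uniform law. The matrix is fixed and must work for every such law. When is $t\log N$ still attainable, and what does each additional item cost when it is not?

We know of no published bounds for this model other than the counting bound and the worst-case bound $O(t^2\log N)$. Barg and Mazumdar \cite{BM} use combinatorial designs for the columns, with uniformly random defectives. Gilbert et al.\ \cite{GHRSW} let a limited adversary choose the defectives, and Nikpey et al.\ \cite{NSS} treat a known correlated prior. The analogous question for linear probing was settled by P\u atra\c scu and Thorup \cite{PT}. The extremal problem for a single conjunction of $k$-wise independent bits, in which the exponent $\lfloor k/2\rfloor$ also appears, is studied in \cite{BGP,PYY}.

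\subsection{Results}
In this summary $k\ge 2$ and $\epsilon\le1/10$ are fixed, $N\ge t^2$, and factors $(\log t)^{O(1)}$ are ignored unless we say otherwise.

For every $k$, the counting bound $t\log N$ is attainable exactly when $t\le(\log N)^{\lfloor k/2\rfloor+1}$. For even $k$ and $k=3$ we find the optimal number of tests for all $N$. It is not of the form $f(t)\log N$. For example, if $k=6$ and $\log N=t^\alpha$, it is
\[
t^{6/5}(\log N)^{4/5}\ \ (\alpha\le\tfrac1{16}),\qquad
t^{5/4}\ \ (\tfrac1{16}\le\alpha\le\tfrac14),\qquad
t\log N\ \ (\alpha\ge\tfrac14).
\]
For odd $k\ge5$ our bounds meet outside the range $t^{(k-4)/(k^2-4)}<\log N<t^{2/(k+1)}$. For the type-2 matrices of \cite{M1} they meet for all $k$ and $N$, at $t^{1+1/\max\{2,k-1\}}$.

For $k=2$ we obtain $\Theta(t^{3/2}+t\log N)$ with nothing ignored. So pairwise uniformity allows $O(t\log N)$ tests if and only if $t=O(\log^2N)$. The exponent $3/2$ of \cite{M1}, although it can be improved for uniform defectives, is the true one under pairwise statistics.

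Section~\ref{sec:def} states the lower bounds, Section~\ref{sec:proof} proves the main one, and Section~\ref{sec:con} gives the construction. Technical proofs are in the appendices.

\section{Disjunct matrices of strength $k$}\label{sec:def}
\subsection{Definitions}
We identify a row with the set of items that it contains. A set of items \emph{covers} a row if it meets that row, and covers an item if it covers all rows containing the item.

\begin{definition}
A random $t$-subset $S$ of $[N]$ is \emph{$k$-wise uniform} if $\Pr(A\subseteq S)=\binom{N-|A|}{t-|A|}/\binom Nt$ whenever $|A|\le k$.
\end{definition}
A random block of a $k$-design is an example.

\begin{definition}
A matrix is \emph{type-1 $(t,\epsilon)$-disjunct of strength $k$} if, for every $k$-wise uniform $S$, with probability at least $1-\epsilon$ no item outside $S$ is covered by $S$. It is \emph{type-2} if instead no item of $S$ is covered by the rest of $S$. It is \emph{decodable} if, for every $k$-wise uniform $S$, some decoder recovers $S$ from the outcomes with probability at least $1-\epsilon$. The decoder may depend on the law of $S$.
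\end{definition}
For $k=t$ the first two notions are those of \cite{M1}, where type 2 is indexed by $t-1$. Let $M_1$, $M_2$ and $\Md$ be the least numbers of rows in the three cases. Declaring all covered items defective shows that $\Md\le M_1$.

\subsection{Lower bounds}
Throughout the rest of the paper, $k\ge2$ is fixed, $t$ is sufficiently large in terms of $k$, $N\ge2t$, and $1/t\le\epsilon\le1/10$. Implied constants depend only on $k$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log t$, \emph{not} of $\log N$. Put $u=t/\epsilon$ and $\ell=\log_2(N/t)$. Taking $S$ uniform gives
\begin{equation}\label{eq:count}
\Md\ge t\ell-1,\qquad M_2\ge t.
\end{equation}
Define
\[
\Phi(\rho,\ell)=\min\Big\{N,\ t\ell+t\min\big\{u^{1/(\rho+1)},\,(u\ell^{k-2})^{1/(k-1)}\big\}\Big\}.
\]

\begin{theorem}\label{thm:lower}
We have $\Md=\tilde\Omega(\Phi(k/2,\ell))$ and $M_2=\tilde\Omega(\Phi(k/2,1))$. For $k=3$, both bounds hold with $k/2$ replaced by $1$.
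\end{theorem}

\begin{theorem}\label{thm:threshold}
Let $N\ge t^2$. For every $c$ there is $c'=c'(c,k)$ such that, for large $t$, $\Md\le t\ell(\log t)^c$ implies $u\le\ell^{\lfloor k/2\rfloor+1}(\log t)^{c'}$.
\end{theorem}

\begin{theorem}\label{thm:pair}
For $k=2$, both $\Md$ and $M_2$ are $\Omega(\min\{N,t\sqrt u\})$.
\end{theorem}
The proof of Theorem~\ref{thm:pair} is elementary and is deferred to Appendix~\ref{app:pair}.

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:threshold}}\label{sec:proof}
Let $L=\ln^2t$. Call $\Psi$ \emph{admissible} if it is one of
\[
\text{(i) } m^{k/2+1}+mD^{k-2};\qquad
\text{(ii) } m^2,\text{ if }k=3;\qquad
\text{(iii) } D^{2k}m^{(k+1)/2},\text{ if $k$ is odd}.
\]

\begin{proposition}\label{prop:main}
There is $C=C(k)$ with the following property. Suppose that an $M\times N$ matrix is decodable, and put $m=4L^7M/t$ and $D=m/\ell$. Then either $M\ge N/L^{11}$, or $\Psi\ge u/L^C$ for every admissible $\Psi$. The same holds for a type-2 matrix with $\ell$ replaced by $1$.
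\end{proposition}

Theorem~\ref{thm:lower} follows by solving for $m$ in (i) or (ii) and using \eqref{eq:count}. Under the hypothesis of Theorem~\ref{thm:threshold}, the first alternative is impossible, $m=\tilde O(\ell)$ and $D=\tilde O(1)$. That theorem therefore follows from (i) for even $k$ and from (iii) for odd $k$.

To prove the proposition we pair the items so that partners differ only in fairly large rows. We then plant extra defectives that cover the rows in which some defective differs from its partner. Finally we cancel the effect of the planting on all moments of order at most $k$.

A quantity is \emph{negligible} if it is $e^{-\Omega(L)}$, and an event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Factors $t^{O(1)}$ do not affect negligibility. We write $\|Z\|_L=(\E|Z|^L)^{1/L}$, so that $|Z|\le e\|Z\|_L$ w.o.p. Three standard facts will be used.
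\begin{itemize}
\item[(F1)] A sum of independent terms in $[0,a]$ with total mean at most $2a$ exceeds $La$ with probability at most $e^{4-L}$.
\item[(F2)] If $\E e^{|Z|}=O(1)$, then $\|Z\|_L=O(L)$.
\item[(F3)] If $G$ is the sum of a Poisson$(\omega)$ number of independent copies of a vector $g$, the joint cumulant of $(G_y)_{y\in B}$ is $\omega\,\E\prod_{y\in B}g_y$.
\end{itemize}

Suppose that both alternatives fail, with $C$ large. By \eqref{eq:count}, $1\le D\le m$. Hence $m^2\le\Psi<t^2/L^C$. It follows that $M\le t^2$ and that
\[
q:=\lceil mL^2\rceil\le\min\{t,\,N/(tL)\}.
\]

\subsection{Twins}
Put $m_0=LM/t$, so that $m=4L^6m_0$. Start with $U=[N]$ and let $\lambda_r=t|r\cap U|/N$ for each row $r$, always with the current $U$. Delete, one at a time, items $z$ that violate
\begin{equation}\label{eq:peel}
\sum_{r\ni z}1/\lambda_r\le m_0 .
\end{equation}
At most $MN/t^3$ items are deleted while lying in a row with $|r\cap U|<N/t^3$. Every other deletion lowers
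\[
\sum_r\ \sum_{N/t^3\le i\le|r\cap U|}1/i
\]
by more than $m_0t/N$, and this potential starts below $M(1+3\ln t)$. So only $o(N)$ items are deleted. In the end \eqref{eq:peel} holds throughout $U$, and every row meeting $U$ has $\lambda_r\ge1/m_0$.

Call a row \emph{thin} if $\lambda_r<\ell/(Lm_0)$. By \eqref{eq:peel}, an item of $U$ lies in at most $\ell/L$ thin rows. There are at most $(M+1)^{\ell/L}\le 2^\ell\le N/t$ possible sets of such rows. We can therefore split all but $o(N)$ items into pairs of \emph{twins} in $U$ that lie in the same thin rows.

The \emph{critical rows} of a pair are those containing exactly one of the twins. In the type-2 case, where $\ell=1$ and no thin row meets $U$, they are the rows containing at least one twin. In both cases no critical row is thin.

\subsection{The pool}
Let $s=\lfloor t/2\rfloor$ and $n=q\lfloor t/L^2\rfloor$. Take $t-s$ \emph{sure} positions and a set $V$ of $qs$ further positions, and fix disjoint $X,Y\subseteq V$ of size $n$. Fill the positions with distinct, uniformly random items $z_x$.

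The set $S$ will consist of the items at the sure positions and at an $s$-set $S'\subseteq V$. If $S'$ is $k$-wise uniform for each filling, then $S$ is $k$-wise uniform, because its moments are the same as for uniform $S'$.

Call $x\in X$ \emph{free} if $z_x$ has a twin that was not drawn, and let $\cR(x)$ be the critical rows of this pair. The \emph{data} is the filling, except that at each free position only the unordered pair is recorded. Given the data, the items at the free positions are independent uniform choices from their pairs. We will generate $S'$ from the data alone.

With probability $1-o(1)$ the data has the following properties.
\begin{itemize}
\item At least $n/2$ positions are free.
\item The sure items cover every row with $\lambda_r>L$.
\item For every row meeting $U$, the number of $y\in Y$ with $z_y\in r\cap U$ lies between $q\lambda_r/(2L^2)$ and $2q\lambda_r/L^2$. At most $4q\lambda_r/L^2$ free positions have a pair that meets $r$.
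\end{itemize}
The first follows from Markov's inequality, as at most $N/L$ items are drawn. The others follow from Chernoff bounds for sampling without replacement \cite{Ho}, as $q\lambda_r/L^2\ge L^6$. If a property fails, take $S'$ uniform. Otherwise define, for $x\in X$ and $y\in Y$,
\[
F(x,y)=\max\{L^4/\lambda_r:\ r\in\cR(x),\ \lambda_r\le L,\ z_y\in r\cap U\},
\]
with value $0$ if $x$ is not free or there is no such row. Critical rows are not thin, so $F\le L^5m_0/\ell\le D$. Bounding the maximum of the squares by their sum and using \eqref{eq:peel}, we get
\begin{equation}\label{eq:F}
F\in\{0\}\cup[1,D],\qquad \sum_{y}F(x,y)^2\le qm,\qquad \sum_xF(x,y)^2\le qm .
\end{equation}
Moreover,
\begin{equation}\label{eq:cover}
\sum_{y:\,z_y\in r}F(x,y)\ge qL^2/2\qquad(r\in\cR(x),\ \lambda_r\le L).
\end{equation}

\subsection{Planting and cancelling}
Independently give each $y\in Y$ one of the colors $1,\dots,k$, each with probability $2/(kq)$, or else no color. Let $W_i$ be the color classes and $W$ their union.

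Let $K$ be a function on the sets $B\subseteq Y$ with $1\le|B|\le k$. Call $K$ \emph{available} if, for all colorings outside a negligible event, there is a random vector $G\in\mathbb R^W$ such that:
\begin{itemize}
\item $\|G_y\|_L=O(1/L)$ for all $y\in W$;
\item for $B\subseteq W$, the joint cumulant of $(G_y)_{y\in B}$ is a function of $B$ and its colors only. This function is bounded by $t^{O(1)}$, and its average over uniform colors is $K(B)$.
\end{itemize}
Adding independent vectors shows that a sum of $O(1)$ available functions is available. For weights $a\in[0,1]^X$ put
\[
T^a_j(B)=\sum_xa_x\prod_{y\in B}F(x,y)\quad\text{if }|B|=j,
\]
and $T^a_j(B)=0$ otherwise. Write $T_j$ when all weights equal $1/q$.

\begin{lemma}\label{lem:cancel}
There is $C_0=C_0(k)$ such that the following holds under \eqref{eq:F}.
\begin{itemize}
\item[(a)] If $j\le k$ and $\sum_xa_xF(x,y)\le Lm$ for all $y$, then $\gamma T_j^a$ is available whenever $|\gamma|(m^{j/2+1}+mD^{j-1})\le L^{-C_0}$.
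\item[(b)] If $\Psi$ is admissible and $0\le\gamma\Psi\le L^{-C_0}$, then $-\gamma T_k$ is available.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:cancel}.

Put $\kappa=40\epsilon q/n$. Then $\kappa\le41L^2/u$, so $\kappa\Psi\le41L^{2-C}$. Let $\cC\subseteq X$ contain each position independently with probability $1/q$; these are the defective positions of $X$. By (F1), w.o.p.\ $\sum_{x\in\cC}F(x,y)\le Lm$ for all $y$.

Fix such a $\cC$ and let $a$ be its indicator. For $j<k$ we have $m^{j/2+1}+mD^{j-1}\le2\Psi$. So Lemma~\ref{lem:cancel} provides a vector $G$ for
\[
K=-\kappa\sum_{j<k}T_j^a-\kappa T_k .
\]
Independently, take Poisson$(\kappa)$ variables $P_x$ for $x\in\cC$, and set
\[
\pi_y=\frac1q\sum_{x\in\cC}P_xF(x,y)+\frac{1+G_y}{2}\,1_{\{y\in W\}} .
\]
The first summand is at most $D/q$ times a Poisson variable of mean at most $\kappa Lm\le1$, so its $L$-norm is $O(1/L)$. Hence w.o.p.\ both summands are nonnegative and $\pi_y\le1$, for all $y$. In that case make each $y\in Y$ defective independently with probability $\pi_y$. On any of the exceptional events make none of them defective. By H\"older's inequality, these events change the moments below only negligibly.

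Let $A\subseteq Y$ with $|A|\le k$, and condition on $\cC$. The two summands of $q\pi$ are independent vectors. By (F3), the first has cumulants $\kappa T_j^a$. The moment of the second on $A$ is
\[
\E\Big[\prod_{y\in A}(1+G_y)\,\Big|\,A\subseteq W\Big].
\]
Given the coloring, expand this as a sum, over partitions of $A$, of products of cumulants. Different blocks have independent colors, so averaging replaces each cumulant by $K(B)+1_{\{|B|=1\}}$.

The total cumulants of $q\pi$ are therefore $1$ on singletons, $0$ on sets of size $2,\dots,k-1$, and $\kappa(T_k^a-T_k)$ on $k$-sets. Up to negligible errors,
\[
\E\Big[\prod_{y\in A}q\pi_y\,\Big|\,\cC\Big]=1+\kappa\,(T^a_k-T_k)(A).
\]
The last term vanishes if $|A|<k$, and it has mean zero over $\cC$ if $|A|=k$.

Let $\nu$ be the resulting law of the defective positions in $X\cup Y$. A set of at most $k$ positions that meets $X$ has fewer than $k$ positions in $Y$. So we have shown that every $A\subseteq X\cup Y$ with $|A|\le k$ is entirely defective with probability $q^{-|A|}$, up to a negligible error.

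W.o.p.\ we also have $|\cC|\le 2n/q$, $|W|\le t/L$ and $\sum_xP_x\le L$. Then $\sum_y\pi_y\le|W|+mL\le2t/L$, so w.o.p.\ at most $s$ positions are defective. The next lemma, proved in Appendix~\ref{app:size}, removes the errors and fixes the size.

\begin{lemma}\label{lem:size}
For a law $\nu$ with these two properties, there is an exactly $k$-wise uniform $s$-subset $S'$ of $V$ such that $\Pr(S'\cap(X\cup Y)=A)\ge\nu(A)/2$ whenever $|A|\le s$.
\end{lemma}

\subsection{The probability of error}
Each free $x$ independently satisfies $x\in\cC$ and $P_x\ge1$ with probability at least $\kappa/(2q)$. So some free $x$ does with probability at least $1-e^{-10\epsilon}\ge6\epsilon$. For such an $x$ we have $\pi_y\ge F(x,y)/q$. By \eqref{eq:cover}, w.o.p.\ the defectives in $Y$ and the sure items then cover all of $\cR(x)$.

By Lemma~\ref{lem:size}, with probability at least $(3-o(1))\epsilon$ the set $S'$ contains a free position whose critical rows are covered in this way. Take the first one, and condition on the data, on $S'$, and on the items at all other positions. The item at this position is equally likely to be either twin, and both give the same outcomes.

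Every decoder thus errs with probability at least $(3/2-o(1))\epsilon>\epsilon$. In the type-2 case the item is covered by the other defectives, which is again a failure. This contradiction proves Proposition~\ref{prop:main}. \qed

\section{Construction}\label{sec:con}
We split the items into blocks, as in \cite{GIS}. Within a block, a Kautz--Singleton matrix \cite{KS} separates short labels of the items, and the full name of each item is written into its rows. Encoding names in this way is familiar from fast decoding schemes such as \cite{CJBJ}.

\begin{theorem}\label{thm:upper}
Let $\rho=\lfloor k/2\rfloor$. Then
\[
M_1=O\big(tu^{1/(\rho+1)}+t\ell\big),\qquad M_2=O\big(tu^{1/(\rho+1)}\big).
\]
Moreover $M_1=\tilde O(\Phi(\rho,\ell))$ and $M_2=\tilde O(\Phi(\rho,1))$. The columns of the matrices can be computed in time polynomial in $M+\log N$.
\end{theorem}

\begin{proof}
Divide the items as evenly as possible among $H=\lceil t^2/\epsilon\rceil$ \emph{labels}. By pairwise uniformity, two defectives share a label with probability at most $\binom t2/H\le\epsilon/2$.

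\emph{The inner matrix.} Given $d\ge2$, let $h=\lceil\log_dH\rceil$. Let $\delta>0$ be a small absolute constant, and choose a prime $Q=O(dh)$ with $Q\ge dh/\delta$. Assign distinct polynomials of degree less than $h$ over $\mathbb F_Q$ to the labels. Encode the items by an explicit binary code \cite{Ju} of relative distance at least $\delta$ and length $Qb$, where $b=O(1+(\log N)/Q)$. Cut each codeword into $Q$ pieces of $b$ bits, indexed by $\mathbb F_Q$. Two items then differ in at least $\delta Q$ pieces.

The matrix has $Q^2$ slots of $2b$ rows each. An item with polynomial $f$ writes its $i$th piece, followed by the complement of that piece, into slot $(i,f(i))$. The number of rows is $O(Q^2+Q\log N)$.

Consider at most $d$ items with distinct labels, and a further item $z$. Those whose label differs from that of $z$ occupy fewer than $dh\le\delta Q$ of its slots. At most one has the same label, and it differs from $z$ in at least $\delta Q$ pieces. So some slot of $z$ contains a row that is not covered.

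For type 2 alone, no other defective has the label of $z$. The code can then be omitted, and $O(Q^2)$ rows suffice.

\emph{The blocks.} Divide the items evenly into $B$ blocks and give each block its own copy of the inner matrix. If $B>N$, use the identity matrix instead. It remains to ensure that, except with probability $\epsilon/2$, each block has at most $d$ defectives. The number $n_i$ of defectives in block $i$ has the first $k$ moments of a hypergeometric variable with mean at most $2t/B$.

First take $d_0=u^{1/(\rho+1)}\le t$ and $B=\lceil t/d_0\rceil$. Comparison with the binomial law \cite[Theorem 4]{Ho} gives $\E(n_i-\E n_i)^{2\rho}=O(d_0^\rho)$. For $d=\lceil(J+2)d_0\rceil$, some $n_i$ exceeds $d$ with probability $O(BJ^{-2\rho}d_0^{-\rho})=O(\epsilon J^{-2\rho})$. This is at most $\epsilon/2$ for a large constant $J$. Here $h=O(1)$, so there are $O(td_0+t\log N)=O(td_0+t\ell)$ rows in all, or $O(td_0)$ for type 2. This proves the first two bounds.

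If $\ell>t$, the first bound is $O(t\ell)$. Otherwise take
\[
d=\lceil\ell\rceil+2k,\qquad B=\big\lceil(2(4t/d)^k/\epsilon)^{1/(k-1)}\big\rceil .
\]
By the $k$th factorial moment, some $n_i$ exceeds $d$ with probability at most $B(2t/B)^k/(d/2)^k\le\epsilon/2$. There are $\tilde O(B\ell^2)=\tilde O\big(t(u\ell^{k-2})^{1/(k-1)}\big)$ rows. For type 2, use $1$ in place of $\ell$. The best of the two choices and the identity matrix gives the remaining bounds.
\end{proof}

\emph{Remark.} Comparing with Section~\ref{sec:def} gives the following.
\begin{itemize}
\item $\Md$ and $M_1$ are $\tilde\Theta(\Phi(\lfloor k/2\rfloor,\ell))$ if $k$ is even or $k=3$. The same holds for odd $k\ge5$ if $\ell\le u^{(k-4)/(k^2-4)}$ or $\ell\ge u^{2/(k+1)}$.
\item $M_2=\tilde\Theta(\min\{N,tu^{1/\max\{2,k-1\}}\})$ for every $k$.
\item If $u\le\ell^{\lfloor k/2\rfloor+1}$, then $M_1=O(t\ell)$. This is the converse of Theorem~\ref{thm:threshold}.
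\item For $k=2$, $\Md$ and $M_1$ are $\Theta(\min\{N,t\sqrt u+t\ell\})$, and $M_2=\Theta(\min\{N,t\sqrt u\})$.
\end{itemize}

\section{Conclusion}
Under $k$-wise uniformity, with $k$ fixed and $N\ge t^2$, the counting bound is attainable up to about $(\log N)^{\lfloor k/2\rfloor+1}$ defectives and no further. Wherever our bounds meet, an explicit block-diagonal matrix with the cover decoder is optimal up to powers of $\log t$. We have not determined the answer for odd $k\ge5$ in the intermediate range of $N$. Nor have we tried to reduce the powers of $\log t$ for $k\ge3$, or to let $k$ grow.

\appendix
\section{Proof of Lemma \ref{lem:cancel}}\label{app:cancel}
We need two preliminaries. The first is a simple form of polynomial concentration \cite{KV}.

\emph{Claim 1. Let $b\le k$ and $\beta:Y^b\to[0,\infty)$. Suppose that for each $0\le e\le b$, summing $\beta$ over any $e$ coordinates, with the others fixed, gives at most $\mu q^e$. Then w.o.p.\ the sum of $\beta$ over $W_1\times\dots\times W_b$ is at most $L^b\mu$.}

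Let $c_z$ be the sum of $\beta(\cdot,z)$ over $W_1\times\dots\times W_{b-1}$. By induction, w.o.p.\ all $c_z$ and also $q^{-1}\sum_zc_z$ are at most $L^{b-1}\mu$. Given $W_1,\dots,W_{b-1}$, the items join $W_b$ independently with probability at most $2/q$. Now apply (F1).

The second uses imaginary Riesz products \cite{SZ}. We write $\zeta$ for a vector of signs and $\zeta^A=\prod_{y\in A}\zeta_y$.

\emph{Claim 2. There is $c=c(k)>0$ such that for every real vector $w$ with $\|w\|_2\le1$ there is a function $f(\zeta)\in[-1,1]$ with Fourier coefficients $\hat f(\{y\})=cw_y$, and $\hat f(A)=0$ for all other $A$ with $|A|\le k$.}

Choose reals $b_0,\dots,b_k$ with $\sum_lb_ll^j=1_{\{j=1\}}$ for $0\le j\le k$. Take
\[
f=c\,\mathrm{Im}\sum_lb_l\prod_y(1+\sqrt{-1}\,l\,w_y\zeta_y).
\]
Each product has modulus at most $e^{k^2/2}$, so a small $c$ works.

\subsection*{Part (a)}
For $j=1$ use a constant vector. Let $j\ge2$. Put $F^+=F1_{\{F>\sqrt m\}}$ and $\phi=\max\{\sqrt m,F\}1_{\{F>0\}}$, and let
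\[
R_{x,i}=\sqrt m+\sum_{z\in W_i}F^+(x,z).
\]
For $y\in W_i$ with $i\le j$ and $F(x,y)>0$, define
\[
d_{xy}=\frac{\phi(x,y)}{R_{x,i}}\le1,\qquad w_{xy}=\frac{F(x,y)}{\sqrt L\,\phi(x,y)} .
\]
Set both to zero for other $y$. The terms $Lw_{xy}^2$ are at most $\min\{1,F(x,y)^2/m\}$. So by \eqref{eq:F} and (F1), w.o.p.\ $\sum_yw_{xy}^2\le1$ for all $x$.

Apply Claim 2 to the restriction of $w_x$ to $W_i$, obtaining $f_{x,i}$. Draw $\zeta\in\{\pm1\}^W$ with density $1+\operatorname{sign}(\gamma)\prod_{i\le j}f_{x,i}$, and let $g_x=(d_{xy}\zeta_y)_y$. For $1\le|B|\le k$, the moment $\E\prod_{y\in B}g_{xy}$ vanishes unless $B$ consists of one element of each color $1,\dots,j$. In that case it equals
\[
\operatorname{sign}(\gamma)\,c^jL^{-j/2}\prod_{y\in B}F(x,y)\Big/\prod_{i\le j}R_{x,i}.
\]
Let $L^2G$ be the sum over $x$ of Poisson$(\omega_x)$ independent copies of $g_x$, where
\[
\omega_x=\Lambda|\gamma|a_x\prod_{i\le j}R_{x,i},\qquad \Lambda=\frac{k^j}{j!}\,c^{-j}L^{5j/2}.
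\]
A $j$-subset of $W$ has the colors $1,\dots,j$ with probability $j!/k^j$. So by (F3) the cumulants of $G$ average to $\gamma T_j^a$.

Each $\zeta_y$ is a fair sign. Hence $\E e^{\pm L^2G_y}\le e^{v_y}$, where for $y\in W_i$
\[
v_y=\sum_x\omega_xd_{xy}^2\le\Lambda|\gamma|\sum_xa_x\phi(x,y)\prod_{l\le j,\ l\ne i}R_{x,l}.
\]
By (F2) it suffices to show that $v_y\le1$. Expand the product and apply Claim 1 to each term, using $\sum_zF^+(x,z)\le q\sqrt m$. W.o.p., for all $y$ and $i$, we get $v_y\le\Lambda|\gamma|(2L)^j\max_{0\le b<j}\mu_b$, where
\[
\mu_b=m^{(j-1-b)/2}\max_{y,z_1,\dots,z_b}\sum_xa_x\phi(x,y)\prod_{l\le b}F^+(x,z_l).
\]
Since $\phi\le\sqrt mF$, we have $\mu_0\le Lm^{j/2+1}$. For $b\ge1$ the sum vanishes unless $D>\sqrt m$, and then $\phi\le D$. So
\[
\mu_b\le m^{(j-1-b)/2}D^b\cdot Lm\le LmD^{j-1}.
\]
Thus $v_y\le1$ if $C_0$ is large.

\subsection*{Part (b), case (i)}
Use the same vector with $j=k$ and $a_x=1/q$. We have $\mu_0\le m^{k/2+1}$ and $\mu_1\le m^{k/2}D\le m^{k/2+1}$. For $b\ge2$, apply Cauchy--Schwarz and \eqref{eq:F} to two of the factors $F^+$. This gives $\mu_b\le m^{(k-1-b)/2}D^{b-1}m\le mD^{k-2}$, where again we may assume $D>\sqrt m$.

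\subsection*{Part (b), case (iii)}
Let $\Delta=DL^2$ and $G=-\Delta^{-1}\sum_xP'_xF(x,\cdot)$, where the $P'_x$ are independent Poisson$(\gamma\Delta^k/q)$ variables. Then $L^2|G_y|$ is at most a Poisson variable of mean at most $\gamma\Delta^km\le1$. The cumulants of $G$ are $(-1)^j\gamma\Delta^{k-j}T_j$. As $k$ is odd, the top one is $-\gamma T_k$. After enlarging $C_0$, each of the others can be cancelled by part (a).

\subsection*{Part (b), case (ii)}
Here $k=3$. On $W^3$, including the diagonals, define
\[
\tau(y,y',y'')=-\frac1{Lm^2q}\sum_xF(x,y)F(x,y')F(x,y'').
\]
The Euclidean norm of the slice $\tau(y,\cdot,\cdot)$ is at most
\[
\frac1{Lm^2}\sum_{z\in W}\ \frac1q\sum_xF(x,y)F(x,z)^2 .
\]
By \eqref{eq:F}, each term of the sum over $z$ is at most $m^2$, and that sum has mean at most $2m^2$. So w.o.p.\ every slice has norm at most $1$.

We use the multilinear singular value decomposition \cite{DDV}. Let $\Gamma$ be the Gram matrix of the slices; its diagonal entries are at most $1$. Let $\Pi_0$ be its spectral projection for $[0,2)$, and $\Pi_i$ the one for $[2^i,2^{i+1})$ when $i\ge1$. Only $O(\log t)$ of these are nonzero, and $2^i\Pi_i(y,y)\le1$ for all $i$ and $y$.

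Write $\tau=\sum\tau_{ijl}$ with $\tau_{ijl}=(\Pi_i\otimes\Pi_j\otimes\Pi_l)\tau$. The symmetrization of $\tau_{ijl}$ does not depend on the order of the indices, so for each term we may assume $l\le i,j$. For independent uniform sign vectors $\zeta,\zeta'$ put
\[
g^1=2^{l/2}\Pi_i\zeta,\qquad g^2=2^{l/2}\Pi_j\zeta',\qquad g^3=\tau_{ijl}(\zeta,\zeta',\cdot).
\]
Then $\E[g^1\otimes g^2\otimes g^3]=2^l\tau_{ijl}$. The covariance of $g^3$ is dominated by $\Pi_l\Gamma\Pi_l$, and hence by both $\Gamma$ and $2^{l+1}I$. So all coordinates of the three vectors have variance at most $1$.

Let $g=g^1+g^2+g^3$ with probability $2^{-l}$, and $g=0$ otherwise. Use the symmetries $\zeta\mapsto-\zeta$ and $\zeta'\mapsto-\zeta'$. They show that $g$ has mean zero, that its third moment tensor is six times the symmetrization of $\tau_{ijl}$, and that its covariance is
\[
\Sigma=\Pi_i+\Pi_j+2^{-l}\operatorname{Cov}(g^3)\preceq4I .
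\]
Add $(4I-\Sigma)^{1/2}\zeta''$, with fresh uniform signs $\zeta''$. This makes the covariance diagonal and does not change the third moments.

A polynomial of degree at most two in uniform signs has $L$-norm at most $L$ times its $2$-norm \cite[Theorem 9.21]{OD}. So each coordinate of the resulting vector has $L$-norm $O(L)$.

Sum independent vectors of this kind over all triples $(i,j,l)$. The coordinates of the sum have $L$-norm $O(L^3)$. On distinct coordinates its cumulants of orders $1,2,3$ are $0$, $0$ and $6\tau$. Multiplying by $(\gamma Lm^2/6)^{1/3}\le L^{-4}$ gives the required $G$. \qed

\section{Proof of Lemma \ref{lem:size}}\label{app:size}
The correction of small Fourier coefficients follows the idea of \cite{AGM}; see also \cite{OZ}. Put $Z=X\cup Y$. Let $\mu$ be the product law on subsets of $Z$ with bias $1/q$, and $\mu^*$ the law of the intersection of $Z$ with a uniform $s$-subset of $V$.

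Let $\mu_0$ be the unnormalized restriction of $\mu$ to sets whose size is within $\sqrt{t/L}$ of $2n/q$. Let $\nu_0$ be the restriction of $\nu$ to sets of size at most $s$. Both restrictions lose negligible mass. We have
\[
\frac{\mu^*(A)}{\mu(A)}=\frac{\Pr(\mathrm{Bin}(qs-2n,1/q)=s-|A|)}{\Pr(\mathrm{Bin}(qs,1/q)=s)} .
\]
By the local limit theorem this ratio is $1+o(1)$ uniformly on the support of $\mu_0$. So $\mu^*\ge\frac34\mu_0$.

Let $\chi_B$, for $|B|\le k$, be the orthonormal Fourier characters of $\mu$, including the constant one. There are $t^{O(1)}$ of them and they are bounded by $t^{O(1)}$. Their Gram matrix under $\mu_0$ differs negligibly from the identity, and the numbers $\int\chi_B\,d(\nu_0-\mu_0)$ are negligible. Hence some linear combination $\psi$ of them, with $\|\psi\|_\infty$ negligible, satisfies
\[
\int\chi_B\psi\,d\mu_0=\int\chi_B\,d(\nu_0-\mu_0)\qquad(|B|\le k).
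\]
The measure
\[
\mu'=\mu^*+\tfrac12\nu_0-\tfrac12(1+\psi)\mu_0
\]
is then at least $\nu_0/2$, and is supported on sets of size at most $s$. It has the same total mass and the same moments of order at most $k$ as $\mu^*$.

Draw $A$ from $\mu'$ and add $s-|A|$ uniformly chosen positions of $V\setminus Z$. Given $A$, the probability that the result contains a fixed set of at most $k$ positions is a polynomial of degree at most $k$ in the indicator of $A$. Its mean is therefore the same as under $\mu^*$, for which the procedure yields a uniform $s$-set. \qed

\section{Proof of Theorem \ref{thm:pair}}\label{app:pair}
Let $s=\lfloor t/2\rfloor$ and $q=\lfloor\min\{N/t,\sqrt{u/30}\}\rfloor$, so that $2\le q\le s$. We show that every matrix with $M\le qs/100$ fails.

Draw $t-s$ sure items and a disjoint set $V$ of $qs$ items, uniformly at random. As before, it is enough to specify a pairwise uniform $s$-subset of $V$.

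Call a row \emph{open} if it contains no sure item. By symmetry, a given row contains a given drawn member of $V$ and no sure item with probability at most $1/(t-s+1)$. So the expected number of incidences between $V$ and open rows is at most $qM$. Call an item of $V$ \emph{light} if it lies in fewer than $q/2$ open rows. With probability at least $0.9$, all but $20M$ items of $V$ are light. If this fails, use a uniform subset.

Among any $M+1$ items there is one, $x$, each of whose rows contains another of them. Applying this to the unused light items, we repeatedly remove an item $x$ together with a set $R_x$ of at most $(q-1)/2$ others that covers its open rows. Each step uses at most $3q/4$ items. So we can make at least $(qs-21M)/(3q/4)\ge s$ steps.

Let $g=\lfloor s/2\rfloor$ and form $g$ pairs $(x_i,x_i')$ of these items. Partition $V$ into $s$ cells of size $q$, so that cell $i$ contains $R_{x_i}\cup R_{x_i'}\cup\{x_i\}$ and cell $g+i$ contains $x_i'$. Put
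\[
\eta=\frac{s(s-1)}{q(qs-1)},\qquad\text{so that}\qquad 10\epsilon\le\frac{t}{3q^2}\le\eta\le\frac s{q^2}.
\]
Choose $j\in\{\lfloor\eta\rfloor,\lceil\eta\rceil\}$ with mean $\eta$; then $jq\le s$. Order the cells at random. Select all items of the first $j$ cells, none of the next $j(q-1)$, and one random item from each remaining cell.

Exactly $s$ items are selected. Two items in the same cell are both selected with probability $\eta/s$, which is the uniform value. All other pairs have equal probabilities, so they too have the uniform value. Finally, interchange $x_i$ and $x_i'$ with probability $1/2$, independently for each $i$. This preserves pairwise uniformity.

Suppose that $j\ge1$ and that the first cell has index $i\le g$. Then, before the interchanges, $x_i'$ is selected with probability $(s-q)/(q(s-1))\le1/2$. If it is not selected, the final set is equally likely to contain $x_i$ or $x_i'$, and the other defectives cover both.

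This situation has probability at least $0.9\cdot\min\{\eta,1\}\cdot(g/s)\cdot\frac12>2\epsilon$. The type-2 property fails in it, and any decoder errs in it with probability at least $1/2$. \qed

\end{document}
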